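\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,tikz}

\def\dimo{\noindent\mbox{\sc proof: }}
\def\eproof{\rm\hspace*{\fill}$\Box$\vspace{10pt}}
\newtheorem{defin}{\bf Definition}[section]
\newtheorem{theo}[defin]{Theorem}
\newtheorem{corol}[defin]{Corollary}
\newtheorem{prop}[defin]{Proposition}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\err{\mathrm{err}}

\title{\sc Geometry of strategy-proof social choices in large societies: anonymity and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a society choose one public alternative, its members drawing their preferences, indifference allowed, from a common domain. Anonymous social choice functions are colourings of a simplicial grid. We show that this picture also governs strategy-proof functions that are not anonymous.

First, on every finite domain (with alternatives that no preference distinguishes merged), each strategy-proof function with enough voters becomes exactly anonymous once a small fraction of the reports is fixed and the other voters are suitably grouped into a prescribed number of nearly equal blocs. Second, on any domain of continuous preferences over a metric space, a compact requirement linking the outcome to the shares of the preferences can be met by strategy-proof functions for infinitely many sizes of the society if and only if it can be met by anonymous strategy-proof functions for every size. Third, on every finite domain and under the impartial anonymous culture, a function with a small expected number of manipulators is close to an exactly strategy-proof one, uniformly in the size of the society. If moreover no voter is often pivotal, it is close to an anonymous strategy-proof one.
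\end{abstract}

\bigskip
AMS Subject Classification: 91B14

\section{Introduction}

A society $V$ of $n$ voters must select one alternative from a set $A$. Every voter has a {\it type} in a common set $D$, the {\it domain}, and type $t$ ranks the alternatives by a weak order $\succsim_t$. A {\it social choice function} (scf) is a map $\phi:D^V\to A$. It is {\it strategy-proof} if no voter ever gains by reporting a false type. It is {\it anonymous} if $\phi(P)$ depends only on the {\it tally} $c(P)$, the vector counting the voters of each type. The tallies form the grid
$$G_n=\Big\{y\in\mathbb{N}_0^D:\ \sum_t y_t=n\Big\}.$$

With two alternatives $a,b$ and indifference, $G_n$ is a triangle. Basile, Rao and Bhaskara Rao \cite{BRR} proved that the anonymous strategy-proof scfs are then the partitions of the triangle into two comprehensive sets, and they encoded these by $\{a,b\}$-lists. Many other results assume anonymity because it makes the problem geometric, or small enough for a computer. What is lost by this assumption? A randomized rule can be averaged over the permutations of the voters, but a deterministic scf has no average.

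This paper shows that, in a large society, the grid describes much more than the anonymous scfs, and that no structure on the domain is needed for this.

We call the domain {\it finite} if $A$ is finite, $D$ has a finite number $d\ge2$ of elements, and no two alternatives are indifferent for all types. The last condition is a normalization, since such alternatives can be merged. Different types may have the same weak order.

\begin{theo}\label{main}
Fix a finite domain, an integer $N\ge1$ and $\varepsilon>0$. For all sufficiently large $n$ and every strategy-proof scf $\phi$ with $n$ voters, there are a partition $V_0,V_1,\dots,V_N$ of $V$ and fixed reports for the members of $V_0$ such that:
\begin{enumerate}
\item $|V_0|\le\varepsilon n$, and $\big||V_j|-n/N\big|\le\varepsilon n$ for $j=1,\dots,N$;
\item the scf with $N$ voters obtained from $\phi$ by letting each of $V_1,\dots,V_N$ vote as a bloc is anonymous and strategy-proof.
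\end{enumerate}
\end{theo}

Figure 1 shows the idea for two alternatives and $N=4$. After a few voters are fixed, the outcome is nearly determined by the shares of the types, except in a transition zone (gray). The fixed reports also translate a slightly shrunken copy of $G_N$, and we steer it off that zone. Here the blocs obtain the scf with $\{a,b\}$-list $(0,1,1,1,1,1)$.
$$
\begin{tikzpicture}[scale=0.85]
\draw[line width=7pt,lightgray,rounded corners] (0.95,0)--(1.05,0.9)--(2.15,1.0)--(2.25,2.05)--(3.4,2.2)--(3.55,2.45);
\draw[<->] (0,6.5)--(0,0)--(6.5,0);
\draw (0,6)--(6,0);
\draw[dashed] (0.4,0.3)--(5.2,0.3)--(0.4,5.1)--cycle;
\foreach \x/\y in {1.6/0.3,2.8/0.3,4/0.3,5.2/0.3,2.8/1.5,4/1.5} \fill[magenta] (\x,\y) circle (0.09);
\foreach \x/\y in {0.4/0.3,0.4/1.5,0.4/2.7,0.4/3.9,0.4/5.1,1.6/1.5,1.6/2.7,1.6/3.9,2.8/2.7} \fill[blue] (\x,\y) circle (0.09);
\node at (3.4,0.9) {$a$}; \node at (1,3.3) {$b$};
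\node[right] at (6.5,0) {\footnotesize share preferring $a$};
\node[above] at (0,6.5) {\footnotesize share preferring $b$};
\node[below] at (3,-0.3) {\scriptsize Figure 1};
\end{tikzpicture}
$$

The main consequence holds for infinite domains too. Let $\Delta(D)$ be the set of finitely supported probability distributions on $D$. A {\it standard} is a set $\Gamma\subseteq\Delta(D)\times A$, and $\phi$ {\it meets} it if $(c(P)/n,\phi(P))\in\Gamma$ for every profile $P$. When $A$ is a metric space, we call $\Gamma$ {\it compact} if $\Gamma\cap(\Delta(E)\times A)$ is compact for every finite $E\subseteq D$. Approximation guarantees and respect for supermajorities are typical examples.

\begin{theo}\label{free}
Let $A$ be a metric space, $D$ any set of at least two types with continuous utility functions $u_t:A\to\mathbb{R}$, and $\Gamma$ a compact standard. The following are equivalent.
\begin{enumerate}
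\item For infinitely many $n$, some strategy-proof scf with $n$ voters meets $\Gamma$.
\item For every $n$, some anonymous strategy-proof scf with $n$ voters meets $\Gamma$.
\item There is one map $F$ from the rational points of $\Delta(D)$ to $A$ such that, for every $n$, the scf $P\mapsto F(c(P)/n)$ is strategy-proof and meets $\Gamma$.
\end{enumerate}
\end{theo}

So, for compact standards, an impossibility proved for anonymous scfs at a single size holds for all scfs at all large sizes.

The third result allows some manipulability. On a finite domain, let $\PP$ be the {\it impartial anonymous culture}: all tallies are equally likely, and so are all profiles with a given tally. Two scfs are {\it $\varepsilon$-close} if they differ with probability at most $\varepsilon$. Let $M(\phi)$ be the expected number of voters who can gain by misreporting. Let $\iota_v$ be the probability that voter $v$ is {\it pivotal}, that is, able to change the outcome.

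\begin{theo}\label{stable}
Fix a finite domain and $\varepsilon>0$. There are $\delta,\tau>0$ and integers $K,N$ such that the following hold, under the impartial anonymous culture, for every scf $\phi$ with $M(\phi)\le\delta$ and any number $n$ of voters.
\begin{enumerate}
\item The committee $J=\{v:\iota_v>\tau\}$ has at most $K$ members. If $n\ge K+N$, there is a strategy-proof scf $\psi$ with $|J|+N$ voters such that $\phi$ is $\varepsilon$-close to $P\mapsto\psi(P_J,P_S)$ for every list $S$ of $N$ distinct voters outside $J$. If $n<K+N$, then $\phi$ itself is strategy-proof.
\item If $\iota_v\le\delta$ for all $v$, then $\phi$ is $\varepsilon$-close to an anonymous strategy-proof scf on $V$.
\end{enumerate}
\end{theo}

In words, an almost strategy-proof scf is almost an exactly strategy-proof one that consults a bounded committee and a bounded opinion poll, and it does not matter who is polled.

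\bigskip
{\bf Comparison with previous literature.} Representations of anonymous strategy-proof scfs, such as those in \cite{BRR,Mo}, concern particular domains. The closest precedents of Theorems \ref{main} and \ref{free} are also of this kind. For two alternatives and strict preferences, Kalai \cite{Ka} proved that small Shapley values force a sharp threshold. Brakensiek, Guruswami and Sandeep \cite[Lemma 3.4]{BGS} deduced that such functions become quota rules when voters are grouped at random, and we borrow their random grouping. Kalai and Mossel \cite{KM} obtained sharp thresholds for symmetric monotone functions with more values.

Recently Jia \cite[Section 9]{J} removed anonymity from a large-population lower bound for Euclidean facility location. That argument fixes boundedly many agents, samples the others from a virtual profile, and passes to a limit using a common Lipschitz bound for the expected outputs. Our outline is the same, and we claim nothing new for that setting. On a general domain no such bound exists, because the limit jumps from one alternative to another. We replace it by comprehensiveness with respect to cones, as in \cite{BRR}, and obtain exact anonymity at finite $n$.

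Theorem \ref{stable} belongs with the quantitative versions \cite{FKKN,IKM,MR} of the Gibbard--Satterthwaite theorem \cite{G,S}. Those results treat the unrestricted domain under the impartial culture, where the strategy-proof scfs are known explicitly, and they give polynomial bounds. Ours treats every finite domain without knowing its strategy-proof scfs. It uses a different distribution and its constants are very poor, so it does not contain those results.

\bigskip
Section \ref{due} introduces the tools. Section \ref{tre} describes the committee. Section \ref{quattro} derives consequences and indicates the limits of the results. The longer proofs are in the Appendix.

\section{Basic notions, notation}\label{due}

In this section and the next the domain is finite. We represent $\succsim_t$ by $u_t:A\to\{1,\dots,|A|\}$, and write $e_t$ for the unit vectors of $\mathbb{R}^D$. An anonymous scf, seen as a map $f$ on $G_n$, is strategy-proof exactly when
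$$f(y+e_t)\succsim_t f(y+e_s)\qquad\mbox{for all } y\in G_{n-1}\mbox{ and }s,t\in D.$$

Let $\pi$ be the uniform probability on the simplex $\Delta=\Delta(D)$. For $0\le\lambda<1/d$ put $\Delta_\lambda=\{p\in\Delta:p_t\ge\lambda\mbox{ for all }t\}$, so that $\pi(\Delta\setminus\Delta_\lambda)\le d^2\lambda$. A homothety of ratio $r$ multiplies $\pi$ by $r^{d-1}$. Under $\PP_p$ the types are independent with law $p$. The Dirichlet integral gives the familiar identity
$$\PP=\int\PP_p\,d\pi(p),$$
and we regard $p$ as drawn together with the profile.

\begin{defin}
Voter $v$ is {\bf exposed} at $P$ if $\phi(s,P_{-v})\succ_t\phi(t,P_{-v})$ for some $s,t\in D$. We set
$$I_v(p)=\PP_p[v\mbox{ is pivotal}],\qquad I(p)=\sum_vI_v(p),\qquad X(p)=\sum_v\PP_p[v\mbox{ is exposed}].$$
\end{defin}

Being pivotal or exposed depends only on $P_{-v}$. For $p\in\Delta_\lambda$, an exposed voter has a type that gains by misreporting with probability at least $\lambda$. Hence, for $\lambda>0$,
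\begin{equation}\label{XM}
\int_{\Delta_\lambda}X\,d\pi\le M(\phi)/\lambda .
\end{equation}

\begin{prop}\label{switch}
Let the pairs $(P_v,Q_v)$ be independent and identically distributed, with marginals $p$ and $q$, and put $p_\theta=(1-\theta)p+\theta q$.
\begin{enumerate}
\item If $\Pr[P_v\ne Q_v]\le\eta$, then $\Pr[\phi(P)\ne\phi(Q)]\le\eta\int_0^1I(p_\theta)\,d\theta$.
\item If always $Q_v\in\{P_v,t\}$, then $\Pr[\phi(P)\succ_t\phi(Q)]\le\int_0^1X(p_\theta)\,d\theta$.
\end{enumerate}
\end{prop}
\dimo Let each voter switch from $P_v$ to $Q_v$ at an independent uniform time in $[0,1]$. If $v$ switches at time $\theta$, the other reports at that time are independent with law $p_\theta$, and independent of $(P_v,Q_v)$. In the first event some voter with $P_v\ne Q_v$ is pivotal when she switches. In the second some switch to $t$ lowers $u_t$, so the switching voter is exposed. Sum over the voters.
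\eproof

Consider the cones
$$C_t=\Big\{w\in\mathbb{R}^D:\ \sum_sw_s=0,\ w_s\le0\mbox{ for }s\ne t\Big\}.$$
They have nonempty interior in the hyperplane $\sum_sw_s=0$. If $q-p\in C_t$, a coupling as in part 2 exists: a voter of type $s\neq t$ keeps her type with probability $q_s/p_s$ and otherwise moves to $t$. So every strategy-proof $\phi$ has the following form of comprehensiveness:
\begin{equation}\label{cone}
q-p\in C_t\ \Longrightarrow\ \PP_q[\phi\succsim_ta]\ge\PP_p[\phi\succsim_ta]\qquad\mbox{for all }a\in A.
\end{equation}

\begin{prop}\label{total}
There is a constant $H$, depending only on $d$ and $|A|$, such that for every scf and $0\le\lambda<1/d$,
$$\int_{\Delta_\lambda}I\,d\pi\le H\Big(1+\int_{\Delta_\lambda}X\,d\pi\Big).$$
\end{prop}
\dimo Put
$$\Sigma_v=\sum_{s,t}\big[u_t(\phi(t,P_{-v}))-u_t(\phi(s,P_{-v}))\big]\ \ge\ -d^2|A|.$$
If $v$ is not exposed, all brackets are nonnegative integers. If they all vanish, every type is indifferent among the alternatives $\phi(s,P_{-v})$, so these coincide and $v$ is not pivotal. Therefore
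$${\bf 1}[v\mbox{ pivotal}]\le\Sigma_v+(1+d^2|A|)\,{\bf 1}[v\mbox{ exposed}].$$
Differentiating the polynomials $U_t(p)=\EE_p\,u_t(\phi)$, as in the Margulis--Russo formula, gives $\sum_v\EE_p\Sigma_v=\sum_{s,t}\partial_{e_t-e_s}U_t(p)$. On each chord of $\Delta_\lambda$ parallel to $e_t-e_s$, the derivative $\partial_{e_t-e_s}U_t$ integrates to a difference of two values of $U_t$, which is at most $|A|$. Fubini's theorem concludes the proof.
\eproof

In particular, a strategy-proof scf has $\int_\Delta I\,d\pi\le H$. By (\ref{XM}), for $\lambda>0$,
\begin{equation}\label{Hl}
M(\phi)\le1\ \Longrightarrow\ \int_{\Delta_\lambda}I\,d\pi\le H_\lambda:=H(1+1/\lambda).
\end{equation}

For $J\subseteq V$, the error of the best guess of the outcome from the reports of $J$ is
$$\err_J(p)=\min_{g:D^J\to A}\PP_p[\phi(P)\ne g(P_J)].$$
It decreases as $J$ grows. A guess that also uses coin tosses independent of $P$ does no better, because the tosses can be fixed. We use Friedgut's junta theorem \cite{F}, in its version for finite product spaces \cite[Section 10.3]{O}.

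\begin{theo}[Friedgut]\label{junta}
For $\lambda,B,\varepsilon>0$ there is an integer $K_0(\lambda,B,\varepsilon)\ge1$, independent of $n$, such that for every scf and every $p\in\Delta_\lambda$ with $I(p)\le B$, some $J$ with $|J|\le K_0(\lambda,B,\varepsilon)$ has $\err_J(p)\le\varepsilon$.
\end{theo}

The cited statement is for two-valued functions. Apply it with error $\varepsilon/|A|$ to the indicator of each event $\{\phi=a\}$, whose total influence is at most $I(p)$, and take the union of the sets obtained.

Finally, for $0<\eta\le1/2$ and $p,z\in\Delta$, we write
$$q(p,z)=(1-\eta)p+\eta z.$$

\begin{defin}\label{blocs}
A {\bf random bloc structure} $\omega$ on $W\subseteq V$, with parameters $N,\eta,z$, treats the voters of $W$ independently. With probability $\eta$ a voter receives a fixed report drawn from $z$. Otherwise she joins one of $N$ blocs, chosen uniformly. For $Q\in D^N$, we denote by $\omega(Q)\in D^W$ the profile in which bloc $j$ reports $Q_j$.
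\end{defin}

For each fixed $Q$, the entries of $\omega(Q)$ are independent with law $q(c(Q)/N,z)$. This law depends on $Q$ only through its tally.

\section{Committees}\label{tre}

Given $p,z\in\Delta$, draw $P$ from $\PP_p$. Obtain $Q$ by redrawing each report from $z$, independently with probability $\eta$. Then $Q$ has law $\PP_{q(p,z)}$. Put $\nu_\eta(p,z)=\Pr[\phi(P)\ne\phi(Q)]$.

\begin{prop}\label{noise}
As $\eta\to0$, $\iint\nu_\eta\,d\pi\,d\pi\to0$, uniformly over all $n$ and all scfs with $M(\phi)\le1$.
\end{prop}
\dimo For $p\in\Delta_{2\lambda}$, the point $p_\theta=(1-\theta\eta)p+\theta\eta z$ lies in $\Delta_\lambda$. For fixed $z$ and $\theta$, the map $p\mapsto p_\theta$ is a homothety of ratio at least $1/2$. By Proposition \ref{switch} and (\ref{Hl}), the integral is at most $2d^2\lambda+2^d\eta H_\lambda$. Choose first $\lambda$ and then $\eta$.
\eproof

\begin{prop}\label{few}
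For each $\tau>0$, the number of voters with $\iota_v>\tau$ is bounded uniformly over all $n$ and all scfs with $M(\phi)\le1$.
\end{prop}
\dimo Choose $\lambda>0$ with $\pi(\Delta\setminus\Delta_\lambda)\le\tau/2$. Each such voter has $\int_{\Delta_\lambda}I_v\,d\pi>\tau/2$. By (\ref{Hl}) there are at most $2H_\lambda/\tau$ of them.
\eproof

Theorem \ref{junta} gives a set of voters for each $p$ separately. The next result gives one committee for most $p$ at once.

\begin{theo}\label{committee}
For every $\varepsilon>0$ there is $\tau>0$ such that, for all $n$ and all scfs with $M(\phi)\le1$, the set $J=\{v:\iota_v>\tau\}$ satisfies $\int\err_J\,d\pi\le\varepsilon$.
\end{theo}

The proof is in the Appendix.

\section{Comparison with anonymous social choice functions}\label{quattro}

We begin with approximation. Let $A$ be a compact metric space, and let each type $t$ have a continuous cost $\ell_t:A\to[0,\infty)$ that it wishes to minimize. The {\it ratio} of $\phi$ is the least $\alpha\in[1,\infty]$ such that, at every profile, the total cost of $\phi(P)$ is at most $\alpha$ times the least total cost. Let $\rho_n$ be the infimum of the ratios of the strategy-proof scfs with $n$ voters, and $\rho_n^{\rm an}$ the infimum over the anonymous ones.

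\begin{corol}\label{ratio}
For compact $A$ and any family of continuous nonnegative costs, both sequences converge in $[1,\infty]$, and
$$\lim_n\rho_n=\lim_n\rho_n^{\rm an}=\sup_n\rho_n^{\rm an}.$$
\end{corol}
\dimo The case of one type is trivial. The standard $\sum_tp_t\ell_t(a)\le\alpha\min_b\sum_tp_t\ell_t(b)$ is compact for each finite $\alpha$. If $\alpha>\liminf\rho_n$, Theorem \ref{free} gives $\rho_n^{\rm an}\le\alpha$ for every $n$. Hence $\sup\rho_n^{\rm an}\le\liminf\rho_n$. Since $\rho_n\le\rho_n^{\rm an}$, the claim follows.
\eproof

This covers, for instance, the location of any number of facilities on any finite network, and the division of a budget under $\ell_1$ preferences.

Next we turn to impossibility theorems. A {\it unanimity condition} is a family of pairs $(T,B)$ with $T\subseteq D$ and $B\subseteq A$. It asks that the outcome lie in $B$ whenever all voters have types in $T$.

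\begin{corol}\label{minority}
On a finite domain, suppose that for some $N$ no anonymous strategy-proof scf with $N$ voters satisfies a given unanimity condition. Then, for every $\gamma>0$ and all large $n$, every strategy-proof scf with $n$ voters violates it in the following sense: for one of its pairs $(T,B)$ and some profile, more than $(1-\gamma)n$ voters have types in $T$, but the outcome is not in $B$.
\end{corol}
\dimo The standard ``$p(T)\le1-\gamma$ or $a\in B$, for each pair $(T,B)$'' is compact. An scf that meets it satisfies the unanimity condition. Apply Theorem \ref{free}.
\eproof

As an example, let types and alternatives be the rankings of at least four objects, with preferences given by the Kemeny distance. Lederer \cite[Theorem 2]{L} proved, by computer, that for four voters no anonymous strategy-proof scf respects unanimous comparisons of pairs of objects. It follows that, for any fixed quota below $100\%$ and all large $n$, no strategy-proof scf at all respects the comparisons supported by that quota.

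Compactness cannot be dropped from Theorem \ref{free}. On the unrestricted strict domain with three or more alternatives, dictatorships are unanimous, while for $n\ge2$ no anonymous strategy-proof scf is \cite{G,S}. The corresponding standard constrains only the vertices of $\Delta$ and is not closed.

The last two corollaries refer to the impartial anonymous culture.

\begin{corol}\label{quant}
For every finite domain and $\varepsilon>0$ there is $\delta>0$ such that, for all $n$, an scf that is not $\varepsilon$-close to any strategy-proof scf is manipulable at a random profile with probability at least $\delta/n$.
\end{corol}
\dimo By Theorem \ref{stable}, $M(\phi)>\delta$. Also $M(\phi)$ is at most $n$ times the probability in question.
\eproof

Thus every characterization of the strategy-proof scfs on a finite domain has a quantitative version.

The order $1/n$ cannot be improved in general. Take plurality on the unrestricted strict domain, with $|A|\ge3$ and a fixed tie-breaking order. It is manipulable only when two scores differ by at most $2$, which happens for a fraction $O(1/n)$ of the tallies. In the limit each alternative wins with probability $1/|A|$, and a given voter's favourite wins with probability less than $1$. So plurality stays at a positive distance from the scfs that are not onto and from the dictatorships. By \cite{G,S}, these include all strategy-proof scfs.

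\begin{corol}\label{equit}
For every finite domain and $\varepsilon>0$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$, $M(\phi)\le\delta$, and $\phi$ is invariant under a transitive group of permutations of $V$, then $\phi$ is $\varepsilon$-close to an anonymous strategy-proof scf. With two alternatives and indifference, it is therefore $\varepsilon$-close to the scf of an $\{a,b\}$-list.
\end{corol}
\dimo Take $\delta\le1$ from Theorem \ref{stable}. All the $\iota_v$ are equal, so by Proposition \ref{few} they are at most $\delta$ for large $n$. Apply part 2 of Theorem \ref{stable}, and then \cite[Theorem 1.1]{BRR}.
\eproof

We do not know whether an analogue of Theorem \ref{stable} holds on all finite domains under the impartial culture, where $p$ is fixed. Our proofs use the uncertainty about $p$ in an essential way.

\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{main}}

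We may assume $\varepsilon<1$. Put $\eta=\varepsilon/2$ and $\lambda=\eta/(2d)$, and write $q_y(z)=q(y/N,z)$ for $y\in G_N$. List the triples $(y,t,a)\in G_N\times D\times A$ in some order, and let $L$ be their number. We treat one triple at a time, fixing a few voters and shrinking the set of admissible translations $z$.

\medskip
{\it The constants.} Balls are closed and taken in the affine hull of $\Delta$. Fix a ball $Z_0\subseteq\Delta_{1/(2d)}$, of radius $r$. Then $q_y(z)\in\Delta_\lambda$ for all $z\in Z_0$.

Since the cones have nonempty interior, there is $\sigma\in(0,1/2)$ with the following property. If $Z$ is a ball of radius $r'$, and $z$ lies in the concentric ball of radius $r'/2$, then each of the sets $Z\cap(z+C_t)$ and $Z\cap(z-C_t)$ contains a ball of radius $\sigma r'$.

The image under $q_y$ of any ball in $Z_0$ of radius at least $\sigma^Lr$ has measure at least some $\beta>0$. Put $B=H/\beta$. By Proposition \ref{total}, for every strategy-proof scf and every $y$, each such ball contains a point $z$ with $I(q_y(z))\le B$.

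Let $\zeta=1/(2d^{N+1}|A|)$. Define, for $l=L,L-1,\dots,1$ in this order,
$$\varepsilon_l=\zeta\,\lambda^{K_{l+1}+\dots+K_L},\qquad K_l=K_0(\lambda,B,\varepsilon_l).$$
None of these constants depends on $n$ or on $\phi$.

\medskip
{\it The construction.} Start with $\phi_0=\phi$. Before step $l$ we have a ball $Z_{l-1}$ of radius $\sigma^{l-1}r$, and an scf $\phi_{l-1}$ obtained from $\phi$ by fixing some reports. This scf is strategy-proof. Let $(y,t,a)$ be the $l$-th triple.

In the ball concentric with $Z_{l-1}$ and of half its radius, choose $z_l$ such that $I(q_y(z_l))\le B$ for $\phi_{l-1}$. Theorem \ref{junta} gives a set of at most $K_l$ voters whose reports predict $\phi_{l-1}$ under $\PP_{q_y(z_l)}$ with error at most $\varepsilon_l$. By averaging, we can fix their reports so that the resulting scf $\phi_l$ satisfies
$$\PP_{q_y(z_l)}[\phi_l\ne b_l]\le\varepsilon_l\qquad\mbox{for some }b_l\in A.$$
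Choose a ball $Z_l\subseteq Z_{l-1}$ of radius $\sigma^lr$. We take it inside $z_l+C_t$ if $b_l\succsim_ta$, and inside $z_l-C_t$ otherwise. In either case (\ref{cone}) shows that, for every $z\in Z_l$,
\begin{equation}\label{truth}
\PP_{q_y(z)}\big[\mbox{``}\phi_l\succsim_ta\mbox{'' and ``}b_l\succsim_ta\mbox{'' have different truth values}\big]\le\varepsilon_l .
\end{equation}

\medskip
{\it The anonymous scf.} Fix $z\in Z_L$. Passing from $\phi_l$ to $\phi_L$ amounts to conditioning on an event of $\PP_{q_y(z)}$-probability at least $\lambda^{K_{l+1}+\dots+K_L}$. So (\ref{truth}) holds with $\phi_L$ in place of $\phi_l$ and $\zeta$ in place of $\varepsilon_l$.

Now fix $y$. Outside an event of probability at most $d|A|\zeta<1$, all the statements ``$\phi_L\succsim_ta$'', for $t\in D$ and $a\in A$, have prescribed truth values. These values determine the outcome, since no two alternatives are indifferent for all types. Hence there is $f(y)\in A$ with
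$$\PP_{q_y(z)}[\phi_L\ne f(y)]\le d|A|\zeta=\frac1{2d^N}.$$

Take a random bloc structure $\omega$, with parameters $N,\eta,z$, on the voters not yet fixed. By the union bound over the $d^N$ profiles, with probability at least $1/2$,
$$\phi_L(\omega(Q))=f(c(Q))\qquad\mbox{for all }Q\in D^N.$$
Let $V_1,\dots,V_N$ be the blocs, and let $V_0$ consist of all the voters with fixed reports. At most $K_1+\dots+K_L$ of these were fixed in the construction. By the law of large numbers, condition 1 holds with probability greater than $1/2$ when $n$ is large. So some $\omega$ has both properties.

The bloc scf is then anonymous. It is strategy-proof because the members of a bloc can move from a false report to their true type one at a time, and no move hurts them.
\eproof

\subsection{Proof of Theorem \ref{free}}

Clearly 3 implies 2, and 2 implies 1. Assume 1.

\medskip
{\it Finitely many types.} Fix $N$ and a finite $E\subseteq D$ with $|E|\ge2$. We show that some anonymous strategy-proof scf with $N$ voters and domain $E$ meets $\Gamma$.

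Let $A_E$ be the projection on $A$ of the compact set $\Gamma_E=\Gamma\cap(\Delta(E)\times A)$. For $\varepsilon>0$ define
$$\kappa(a)=\big(\lfloor u_t(a)/\varepsilon\rfloor\big)_{t\in E}.$$
The set $A'=\kappa(A_E)$ is finite. Let type $t$ rank $A'$ by the coordinate $t$. This makes $E$ a finite domain over $A'$.

By 1, there are arbitrarily large $n$ with a strategy-proof $\phi$ meeting $\Gamma$. Restricted to $E^V$, it takes values in $A_E$, and $\kappa\circ\phi$ is strategy-proof because rounding is monotone. For $n$ large, apply Theorem \ref{main} to $\kappa\circ\phi$. For each tally $y$ of $N$ voters with types in $E$, choose a profile of the blocs with tally $y$. Let $P^y\in E^V$ be the induced profile, and put $f_\varepsilon(y)=\phi(P^y)$. Then:
\begin{itemize}
\item $(c(P^y)/n,f_\varepsilon(y))\in\Gamma_E$, and each coordinate of $c(P^y)/n$ is within $(N+1)\varepsilon$ of that of $y/N$;
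\item $\kappa\circ f_\varepsilon$ is the anonymous strategy-proof bloc scf, so that
$$u_t(f_\varepsilon(y'+e_t))\ge u_t(f_\varepsilon(y'+e_s))-\varepsilon$$
for all $s,t\in E$ and all tallies $y'$ of $N-1$ voters with types in $E$.
\end{itemize}
Along a sequence $\varepsilon\to0$, the finitely many points $f_\varepsilon(y)$ converge in $A_E$. The limit meets $\Gamma$ because $\Gamma_E$ is closed, and it is strategy-proof because the utilities are continuous.

\medskip
{\it All types and sizes.} For rational $p\in\Delta(D)$, the section $\Gamma(p)=\{a:(p,a)\in\Gamma\}$ is compact, and it is nonempty by the first step. By Tychonoff's theorem, the set of maps $F$ with $F(p)\in\Gamma(p)$ for all rational $p$ is compact. Consider the closed conditions
$$u_t(F(p'))\ge u_t(F(p))\qquad\mbox{whenever }p'-p\mbox{ is a positive multiple of }e_t-e_s.$$
Finitely many of them involve only a finite set $E$ of types and points with a common denominator $N$. They are satisfied by the scf of the first step, extended by arbitrary choices in the other sections. So some $F$ satisfies all of them, which is 3.
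\eproof

\subsection{Proof of Theorem \ref{committee}}

Put $\gamma=\varepsilon/5$. By Proposition \ref{noise}, choose $\eta\le1/2$ with $\iint\nu_\eta\,d\pi\,d\pi\le\gamma^2/4$. For independent uniform $p$ and $z$, the point $q(p,z)$ has density at most $2^d$ with respect to $\pi$. Choose $\lambda>0$, and then $B$, so that
$$2^d\pi(\Delta\setminus\Delta_\lambda)\le\gamma/8,\qquad 2^dH_\lambda/B\le\gamma/8.$$
Call $(p,z)$ {\it good} if
$$\nu_\eta(p,z)\le\gamma,\qquad q(p,z)\in\Delta_\lambda,\qquad I(q(p,z))\le B.$$
By Markov's inequality and (\ref{Hl}), a pair fails to be good with probability at most $\gamma/2$. So for all $p$ outside a set of measure $\gamma$, at least half of the $z$ make a good pair. For these $p$, the set
$$R(p)=\{q(p,z):(p,z)\mbox{ is good}\}$$
has measure at least $\eta^{d-1}/2$.

Choose $L\ge1$ with $(1-\eta^{d-1}/2)^L\le\gamma$. Drawing $L$ points independently from $\pi$, we find $q_1,\dots,q_L$ such that $R(p)$ contains one of them for all $p$ outside a set of measure $2\gamma$. For each $q_l\in\Delta_\lambda$ with $I(q_l)\le B$, take the set given by Theorem \ref{junta} with error $\gamma$. The union $J'$ of these sets has at most $K'=LK_0(\lambda,B,\gamma)$ members.

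Suppose $q_l=q(p,z)$ with $(p,z)$ good, and consider the profiles $P,Q$ that define $\nu_\eta(p,z)$. The reports $Q_{J'}$ are a function of $P_{J'}$ and of coin tosses independent of $P$. So the best guess of $\phi(Q)$ from $Q_{J'}$ is an admissible guess of $\phi(P)$, and
$$\err_{J'}(p)\le\err_{J'}(q_l)+\nu_\eta(p,z)\le2\gamma.$$
It follows that $\int\err_{J'}\,d\pi\le4\gamma$.

Finally put $\tau=\gamma/K'$, which does not depend on $\phi$ or $n$, and $J=\{v:\iota_v>\tau\}$. Under $\PP_p$, redraw the reports of $J'\setminus J$ from $p$, one at a time. The law of the profile is unchanged, and the outcome changes with probability at most $\sum_{v\in J'\setminus J}I_v(p)$. The new reports of $J'$ are a function of $P_J$ and of independent coin tosses. Hence
$$\int\err_J\,d\pi\le\int\err_{J'}\,d\pi+\sum_{v\in J'\setminus J}\iota_v\le5\gamma=\varepsilon.$$
\eproof

\subsection{Proof of Theorem \ref{stable}}

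We find a suitable $\delta\le1$ for each part, and the smaller one serves for both.

\medskip
{\bf Part 1.} Put $\gamma=\varepsilon/17$. Take $\tau$ from Theorem \ref{committee} with error $\gamma$, and a bound $K\ge1$ for $|J|$ from Proposition \ref{few}. Let $g(\cdot,p)$ attain $\err_J(p)$, with ties broken in a fixed order. Then
\begin{equation}\label{guess}
\PP[\phi(P)\ne g(P_J,p)]\le\gamma.
\end{equation}
By Proposition \ref{noise}, choose $\eta\le\min\{1/2,\gamma/K\}$ with $\iint\nu_\eta\,d\pi\,d\pi\le\gamma$.

Let $p,z$ be independent and uniform, and let $\hat p$ be the empirical distribution of $N$ independent draws from $p$. Given $p$ and $\hat p$, the points $q(p,z)$ and $q(\hat p,z)$ are uniform on two translates of $\eta\Delta$ that differ by $(1-\eta)(\hat p-p)$. Since $\EE\|\hat p-p\|_2^2\le1/N$, we can choose $N$ so that the laws of $(p,q(p,z))$ and $(p,q(\hat p,z))$ are within $\gamma$ in total variation.

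Take $\delta$ smaller than the probability of any single profile in a society of fewer than $K+N$ voters. In such a society $M(\phi)\le\delta$ forces strategy-proofness. So assume $n\ge K+N$.

Draw $z$ uniformly, and then a random bloc structure $\omega$ on $V\setminus J$ with parameters $N,\eta,z$. Define
$$\psi_\omega(x,Q)=\phi(x,\omega(Q)),\qquad x\in D^J,\ Q\in D^N.$$
We show that, with positive probability, $\psi_\omega$ is both accurate and strategy-proof.

\medskip
{\it Accuracy.} The number $\xi(\omega)=\PP[\psi_\omega(P_J,P_S)\ne g(P_J,p)]$ does not depend on the list $S$. For $p,q\in\Delta$, let $h(p,q)$ be the probability that $\phi(x,x')\ne g(x,p)$, where the entries of $x\in D^J$ are drawn from $p$ and those of $x'\in D^{V\setminus J}$ from $q$, all independently. By the remark after Definition \ref{blocs} and the choice of $N$,
$$\EE\,\xi(\omega)=\EE\,h(p,q(\hat p,z))\le\gamma+\EE\,h(p,q(p,z)).$$
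The last expectation is the probability that $\phi(P_J,Q_{V\setminus J})\ne g(P_J,p)$, where $P,Q$ are the profiles defining $\nu_\eta$. This event requires $P_J\ne Q_J$, or $\phi(Q)\ne\phi(P)$, or $\phi(P)\ne g(P_J,p)$. Each of these has probability at most $\gamma$. Thus $\EE\,\xi\le4\gamma$, and $\xi(\omega)\le16\gamma$ with probability at least $3/4$. For such $\omega$, (\ref{guess}) shows that $\phi$ is $\varepsilon$-close to $\psi_\omega(P_J,P_S)$ for every $S$.

\medskip
{\it Strategy-proofness.} Choose $\mu>0$ with $\pi(\Delta\setminus\Delta_\mu)\le1/4$, and put $\lambda=\eta\mu$. For $z\in\Delta_\mu$ and any $w\in\Delta$ we have $q(w,z)\in\Delta_\lambda$. By (\ref{XM}),
\begin{equation}\label{shift}
\int_{\Delta_\mu}X(q(w,z))\,d\pi(z)\le\eta^{1-d}M(\phi)/\lambda.
\end{equation}
A possible manipulation of $\psi_\omega$ consists of a profile $(x,Q)$, one of the $|J|+N$ voters, and a false report. There are at most $(K+N)d^{K+N+1}$ of these. Fix one, and fix $z\in\Delta_\mu$. Under any law in $\Delta_\lambda$, prescribing the reports of some members of $J$ amounts to conditioning on an event of probability at least $\lambda^K$.

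If the manipulator is $v\in J$, success requires $v$ to be exposed for $\phi$ at $(x,\omega(Q))$. This has probability at most $\lambda^{-K}X(q(c(Q)/N,z))$.

Suppose the manipulator is a bloc of true type $t$, whose false report turns $Q$ into $Q'$. The pairs $(\omega(Q')_v,\omega(Q)_v)$ are independent and identically distributed, and the second entry equals either the first or $t$. Apply part 2 of Proposition \ref{switch} to $\phi(x,\cdot)$. Success has probability at most
$$\lambda^{-K}\int_0^1X(q(w_\theta,z))\,d\theta,\qquad w_\theta=\frac{(1-\theta)c(Q')+\theta c(Q)}N.$$

Integrating over $z$ with (\ref{shift}), we see that $\psi_\omega$ is manipulable with probability at most
$$\frac14+(K+N)\,d^{K+N+1}\lambda^{-K-1}\eta^{1-d}M(\phi).$$
For $\delta$ small enough this is at most $1/2$. So some $\omega$ has both properties, and we take $\psi=\psi_\omega$.

\bigskip
{\bf Part 2.} Suppose no $\delta$ works. Then there are scfs $\phi_k$ with $n_k$ voters, with $M(\phi_k)\le1/k$ and all $\iota_v\le1/k$, none of which is $\varepsilon$-close to an anonymous strategy-proof scf. We have $n_k\to\infty$. Otherwise, along a subsequence of fixed size, eventually no voter would be pivotal at any profile, and $\phi_k$ would be constant.

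\medskip
{\it The limit.} Let $F_k(p)\in\mathbb{R}^A$ be the law of $\phi_k$ under $\PP_p$. The derivative of each coordinate of $F_k$ in a direction $e_t-e_s$ is bounded in absolute value by the function $I$ of $\phi_k$. By (\ref{Hl}), the $F_k$ are bounded in the Sobolev space $W^{1,1}$ of the interior of each $\Delta_\lambda$, $\lambda>0$. By the Rellich--Kondrachov theorem and a diagonal argument, we may assume that they converge almost everywhere on $\Delta$.

For every $\tau>0$ the committee of $\phi_k$ is eventually empty. So Theorem \ref{committee} gives $\int(1-\max_aF_k(p)_a)\,d\pi\to0$. The limit is therefore, almost everywhere, the point mass at an alternative $F(p)$, where $F:\Delta\to A$ is measurable. By bounded convergence,
\begin{equation}\label{lim}
\PP[\phi_k(P)\ne F(p)]\to0.
\end{equation}

\medskip
{\it Its monotonicity.} Fix a positive multiple $w$ of $e_t-e_s$, and $\lambda>0$. When $p$ and $p+w$ lie in $\Delta_\lambda$, couple $P\sim\PP_p$ and $Q\sim\PP_{p+w}$ as in part 2 of Proposition \ref{switch}. By that proposition and (\ref{XM}), the integral of $\Pr[\phi_k(P)\succ_t\phi_k(Q)]$ over these $p$ is at most $M(\phi_k)/\lambda$, which tends to $0$. The integrand tends to $1$ at almost every $p$ with $F(p)\succ_tF(p+w)$. Letting $\lambda\to0$, we obtain
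\begin{equation}\label{ae}
F(p+w)\succsim_tF(p)\qquad\mbox{for almost every $p$ with }p,\,p+w\in\Delta.
\end{equation}

\medskip
{\it Back to the grid.} For $z\in\Delta$ define an anonymous scf with $n$ voters by
$$f_{n,z}(y)=F\Big(\frac{y+z}{n+1}\Big),\qquad y\in G_n.$$
Its strategy-proofness amounts to finitely many instances of (\ref{ae}), with $w=(e_t-e_s)/(n+1)$. So it is strategy-proof for almost every $z$.

Draw $z$ uniformly, independently of $(p,P)$, and put $p^{(n)}=(c(P)+z)/(n+1)$. The tally is uniform on $G_n$, and the simplices $(y+\Delta)/(n+1)$ have disjoint interiors. So the density of $p^{(n)}$ is at most $(n+1)^{d-1}/|G_n|\le(d-1)!$. Also $p^{(n)}-p\to0$ in probability.

The finitely many level sets of $F$ contain compact subsets whose union has measure arbitrarily close to $1$, and these subsets are at positive distance from one another. The two facts about $p^{(n)}$ therefore give $\Pr[F(p^{(n)})\ne F(p)]\to0$. Together with (\ref{lim}), this yields
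$$\int\PP\big[\phi_k(P)\ne f_{n_k,z}(c(P))\big]\,d\pi(z)\to0.$$
So for large $k$, some strategy-proof $f_{n_k,z}$ is $\varepsilon$-close to $\phi_k$, a contradiction.
\eproof

\end{document}
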